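\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Auction-Based Control Attains the Optimal Competitive Ratio $(2e-1)/(e-1)$ for CIOQ Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online throughput maximization in combined input and output queued (CIOQ) switches with finite buffers, unit-value packets and arbitrary traffic. The optimal deterministic competitive ratio of this problem has been known for two decades to lie between $2$ and $3$. We shall show that it equals $(2e-1)/(e-1)\approx 2.582$. For achievability, each output port keeps a {\em per-node value function}, and an auction in every frame selects the transfers that maximize the sum of these functions. The value functions are updated locally from the clearing prices. The resulting policy moves whole packets, is non-preemptive, and attains the ratio for every number of ports, every speedup and all buffer sizes, with no additive constant. Finally, we construct switches on which the ratio of every deterministic policy, preemptive or not, is at least $(2e-1)/(e-1)-o(1)$.
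\end{abstract}

\section{Introduction}

A CIOQ switch is a two-hop buffered system. A packet waits at its input port, crosses a fabric that runs $S$ times faster than the external lines, and waits again at its output port. The buffers are finite, so poor scheduling causes packet loss. When no traffic model is available, a policy is judged by its {\em competitive ratio}, which compares its throughput with that of a schedule that knows all arrivals in advance (see \cite{Goldwasser} for a survey). For unit-value packets, Kesselman and Ros\'en \cite{KR} showed that a greedy matching policy is $3$-competitive for every $S$, and $2$-competitive for $S=1$. In \cite{AEW}, the authors obtained the same ratio $3$ using only maximal matchings. Other works improved the guarantees for packets with different values \cite{ARcioq,KKS}, but the unit-value bound has stayed at $3$ (see, e.g., the overview in \cite{AEMV}). On the converse side, the best known bound is $2-1/N$ for $N$ ports. It is inherited from switches with a single output \cite{AR}. To the best of our knowledge, neither end of the interval $[2,3]$ has moved since.

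There are two obstacles to closing this gap. Firstly, each transfer uses three resources: a waiting packet, fabric capacity and room in an output buffer. A greedy decision can be wrong about all three, which explains the factor $3$. For general online matching with three resources per decision, the fractional problem is solved in \cite{BKK}, where beating the factor $3$ with integral decisions is raised as an open question. Secondly, packets are indivisible. Water-filling and primal-dual methods \cite{KP,MSVV,BJN} reach their best ratio for fractional allocations or large capacities. For single-output switches, the deterministic rounding in \cite{AL} likewise needs large buffers. An output buffer may be small, and it frees only one place per frame, so a rounding error of one packet per frame is not negligible.

Our approach comes from cooperative relaying. For a two-hop system with buffered relays, Wang, Lau and Cui \cite{WLC} observed that the first hop should be scheduled with regard to the state of all the second-hop buffers. They replaced the global value function by a sum of per-node value functions, chose each action by an auction, and updated the per-node functions online from the auction outcome. Their objective was average delay under i.i.d.\ traffic and fading. We shall use this architecture for worst-case throughput, with the output ports in the role of the relays. The value functions and their update have to be different, since there is no distribution to learn. Each output will keep a credit account, and will bid for just enough packets to cover what an offline schedule could gain at the current price. The key step is to prove that this rule never overflows the buffer. We show that an output with buffer size $B$ has a spare fraction $1/(e\sqrt B)$ of every departure slot, and that a suitable reserve in the account confines all rounding errors to this margin. This gives the ratio $1+e/(e-1)=(2e-1)/(e-1)$ for every switch. We then prove a matching converse, so both known bounds are improved and the gap is closed.

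Several other ingredients have known origins. Accounting by prices follows the primal-dual analysis of online matching \cite{BJN}. Trading the least amount that secures a target ratio is the threat-based principle of \cite{EFKT}. The fact that allocating in finitely many batches improves on $e/(e-1)$ appears in \cite{FN}. The converse combines the refilling of unserved queues from \cite{AR} with the shrinking sets of \cite{KVV}.

\section{System Models}

\subsection{Switch Architecture and Queue Dynamics}

We use the unit-value model of \cite{KR,AEW}. A switch has $N$ inputs, $N$ outputs and an integer speedup $S\ge1$. For each pair $(i,j)$, input $i$ has a {\em virtual output queue} (VOQ) that holds up to $B_{ij}\ge 1$ packets destined for output $j$. Output $j$ has one queue that holds up to $B_j\ge1$ packets. All queues are initially empty. Each frame $t=1,2,\dots$ consists of three phases:
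\begin{itemize}
\item {\bf Arrival:} Any number of packets arrive. Each is either admitted to its VOQ or lost.
\item {\bf Transfer:} There are $S$ cycles. In each cycle, packets move from VOQs to their output queues along a matching between the inputs and the outputs.
\item {\bf Departure:} Each output sends at most one packet out of the switch.
\end{itemize}
No queue may exceed its capacity. A {\em preemptive} policy may also discard stored packets.

Let $\mathbf Q(t)=(Q_{ij}(t))$ be the VOQ lengths after the arrival phase of frame $t$. For a matrix $\mathbf x$, write $x_{\cdot j}=\sum_i x_{ij}$ and $|\mathbf x|=\sum_{i,j}x_{ij}$. Define
\begin{equation}
\mathcal X(\mathbf Q)=\Big\{\mathbf x\in\mathbb Z^{N\times N}:\ 0\le x_{ij}\le Q_{ij},\ \ \sum_{j'} x_{ij'}\le S,\ \ x_{\cdot j}\le S\quad\forall i,j\Big\}.\label{eq:X}
\end{equation}
By K\H{o}nig's edge-coloring theorem, a bipartite multigraph of maximum degree at most $S$ is a union of $S$ matchings. Hence $\mathcal X(\mathbf Q(t))$ is exactly the set of transfers that the fabric can carry out in frame $t$, provided the outputs have room.

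\subsection{Optimization Objective and Control Policy}

An {\em online} policy $\Pi$ knows the switch parameters and the arrivals up to the current frame. For a finite arrival sequence $\sigma$, let $\Pi(\sigma)$ be the number of packets that $\Pi$ eventually sends. Let $\OPT(\sigma)$ be the maximum of this number over all schedules.

\begin{Definition}[Competitive Ratio]
A policy $\Pi$ is $c$-competitive on a given switch if there is a constant $b$ such that $\OPT(\sigma)\le c\,\Pi(\sigma)+b$ for all $\sigma$.
\end{Definition}

\section{Competitive Throughput Problem Formulation}

In this section, we shall state the problem and separate the losses caused by the VOQs from those caused by the rest of the switch.

\begin{Problem}[Optimal Competitive Ratio of CIOQ Switches]\label{prob:main}
Find the infimum $c^*$ of all $c$ such that every switch $(N,S,\{B_{ij}\},\{B_j\})$ has a $c$-competitive deterministic online policy.
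\end{Problem}

We refer to the departure opportunity of an output in frame $\tau$ as its {\em slot} $\tau$. If output $j$ serves in FIFO order without idling, a packet transferred to it in frame $t$ leaves in a slot of the window
\[
\mathcal W_j(t)=\{t,t+1,\dots,t+B_j-1\}.
\]

\begin{Lemma}[Reduction to the Available Packets]\label{lem:reduce}
Suppose that a non-preemptive policy admits every packet that fits in its VOQ. Let $\mathbf Q(t)$ and $\mathbf x(t)$ be its VOQ lengths and transfers on $\sigma$. Then there are a horizon $H$ and matrices $\mathbf z(t)\in\mathcal X(\mathbf Q(t))$, $1\le t\le H$, with the following properties:
\begin{itemize}
\item[(a)] $\OPT(\sigma)\le\sum_{t=1}^H|\mathbf x(t)|+\sum_{t=1}^H|\mathbf z(t)|$.
\item[(b)] For each $j$, the packets counted by $z_{\cdot j}(1),\dots,z_{\cdot j}(H)$ can be assigned distinct slots, so that each packet of frame $t$ has its slot in $\mathcal W_j(t)$.
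\end{itemize}
\end{Lemma}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

It therefore suffices to design a policy with $\sum_t|\mathbf z(t)|\le\frac{e}{e-1}\sum_t|\mathbf x(t)|$.

\section{Online Algorithm Based on Per-Node Value Functions}

\subsection{Auction-Based Control Policy}

Output $j$ uses the two constants
\begin{equation}
\mu_j=\frac{\sqrt{B_j}}{e},\qquad \kappa_j=\frac1{e^{1/\mu_j}-1}.\label{eq:const}
\end{equation}
Its local state after frame $t$ consists of a {\em credit} $A_j(t)\ge\kappa_j$ and a {\em level} $y_{j,\tau}(t)\in[1,e]$ for each slot $\tau\ge1$. Initially $A_j(0)=\kappa_j$ and $y_{j,\tau}(0)=1$. Only the levels in the current window need to be stored. For a {\em price} $\omega\in[1,e]$, define the {\em filling cost} and the {\em demand} in frame $t$ by
\begin{equation}
C_j^t(\omega)=\sum_{\tau\in\mathcal W_j(t)}\big(\omega-y_{j,\tau}(t-1)\big)^+,\qquad
\zeta_j^t(\omega)=\kappa_j+\frac{C_j^t(\omega)-A_j(t-1)}{\omega}.\label{eq:demand}
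\end{equation}
If each received packet earns $\omega$, then $\zeta_j^t(\omega)$ is the real number of packets needed to raise the window to level $\omega$ and still keep a reserve $\kappa_j\omega$.

The function $\zeta_j^t$ is continuous and strictly increasing. Indeed, each term $(1-y/\omega)^+$ is nondecreasing in $\omega$, and $-A_j(t-1)/\omega$ is strictly increasing. Moreover, $\zeta_j^t(1)=\kappa_j-A_j(t-1)\le0$. Let $L_j^t=\max\{0,\lceil\zeta_j^t(e)\rceil\}$. For $1\le\ell\le L_j^t$, there is a unique $\theta_{j,\ell}^t\in[1,e)$ with
\begin{equation}
\zeta_j^t(\theta_{j,\ell}^t)=\ell-1.\label{eq:theta}
\end{equation}

\begin{Definition}[Per-Node Value Function]
The bid of output $j$ for an $\ell$-th packet in frame $t$ is $e-\theta_{j,\ell}^t$. Its per-node value function is
\[
\widetilde V_j^t(k)=\sum_{\ell=1}^k\big(e-\theta_{j,\ell}^t\big),\qquad k=0,1,\dots,L_j^t.
\]
\end{Definition}

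The bids are positive and decrease with $\ell$.

\begin{Example}
In the first frame, $\zeta_j^1(\omega)=(B_j+\kappa_j)(1-1/\omega)$. Hence $\theta^1_{j,\ell}=(B_j+\kappa_j)/(B_j+\kappa_j-\ell+1)$, and a large output bids for about a fraction $1-1/e$ of its buffer. It takes more only if its price rises over several frames.
\end{Example}

\begin{Problem}[Per-Frame Auction]\label{prob:auction}
Maximize $\sum_j\widetilde V_j^t(x_{\cdot j})$ over all $\mathbf x\in\mathcal X(\mathbf Q(t))$ with $x_{\cdot j}\le L_j^t$ for every $j$.
\end{Problem}

\begin{Lemma}[Clearing Prices]\label{lem:price}
Let $\mathbf x(t)$ solve Problem \ref{prob:auction}, and put $k_j(t)=x_{\cdot j}(t)$. There are prices $\omega_j(t)\in[1,e]$ such that
\begin{equation}
\sum_j\big(e-\omega_j(t)\big)z_{\cdot j}\le\sum_j\big(e-\omega_j(t)\big)k_j(t)\qquad\forall\,\mathbf z\in\mathcal X(\mathbf Q(t))\label{eq:clear1}
\end{equation}
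and, for every $j$,
\begin{equation}
k_j(t)\ge\zeta_j^t(\omega_j(t)),\qquad\text{and}\qquad k_j(t)\le\zeta_j^t(\omega_j(t))+1\ \text{ whenever }k_j(t)\ge1.\label{eq:clear2}
\end{equation}
\end{Lemma}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

The proof also shows that the transfers are given by one minimum-cost flow problem, and the prices by the multipliers of the corresponding linear program.

\subsection{Online Update of the Per-Node Value Functions}

\begin{Algorithm}[Auction-Based Switch Control]\label{alg}
In each frame $t$, perform the following steps.
\begin{itemize}
\item {\bf Step 1 [Admission]:} Admit every arriving packet that fits in its VOQ.
\item {\bf Step 2 [Auction]:} Each output submits its bids. Compute $\mathbf x(t)$ and the prices as in Lemma \ref{lem:price}, and carry out $\mathbf x(t)$ in $S$ cycles.
\item {\bf Step 3 [Local update]:} Each output $j$ sets
\begin{align}
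A_j(t)&=A_j(t-1)+\omega_j(t)k_j(t)-C_j^t(\omega_j(t)),\label{eq:upA}\\
y_{j,\tau}(t)&=\max\{y_{j,\tau}(t-1),\,\omega_j(t)\}\qquad\text{for }\tau\in\mathcal W_j(t),\label{eq:upy}
\end{align}
and leaves its other levels unchanged.
\item {\bf Step 4 [Departure]:} Each nonempty output sends one packet.
\end{itemize}
\end{Algorithm}

By (\ref{eq:demand}) and (\ref{eq:upA}), $A_j(t)=\omega_j(t)\big[\kappa_j+k_j(t)-\zeta_j^t(\omega_j(t))\big]$. Hence (\ref{eq:clear2}) gives
\begin{equation}
A_j(t)\ge\kappa_j\omega_j(t),\qquad\text{and}\qquad A_j(t)\le(\kappa_j+1)\omega_j(t)\ \text{ whenever }k_j(t)\ge1.\label{eq:reserve}
\end{equation}
In particular $A_j(t)\ge\kappa_j$, so the bids are well defined in every frame.

\subsection{Feasibility of the Auction-Based Policy}

Problem \ref{prob:auction} does not refer to the free space at the outputs. We shall now show that the winning packets nevertheless always fit. Fix an output and drop its index. For frames $s\le t$, let
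\[
n=t-s+B,\qquad \gamma=\frac1{e\sqrt B}.
\]
Here $n$ is the number of slots in $\mathcal W(s)\cup\dots\cup\mathcal W(t)$. The first lemma bounds the number of packets that would be needed to pay the filling costs if packets were divisible.

\begin{Lemma}[Spare Capacity of Water-Filling]\label{lem:slack}
For every sequence of prices in $[1,e]$,
\[
\sum_{u=s}^t\frac{C^u(\omega(u))}{\omega(u)}\le n(1-\gamma).
\]
\end{Lemma}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\begin{Lemma}[Cost of Indivisible Packets]\label{lem:round}
Under (\ref{eq:upA}) and (\ref{eq:reserve}),
\[
\sum_{u=s}^t k(u)<\sum_{u=s}^t\frac{C^u(\omega(u))}{\omega(u)}+n\gamma+1.
\]
\end{Lemma}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

\begin{Remark}[Interpretation of the Reserve]
Raising a level continuously from $1$ to $e$ takes $\int_1^e d\omega/\omega=1$ packet, and raising it in jumps takes less. Jumps are unavoidable because a new slot enters at level $1$ in every frame. This is the source of the margin $\gamma$. Rounding works in the opposite direction, since credit earned at a low price may be spent at a high one. A reserve proportional to the price limits this loss to $1/(8\mu)$ packets per frame, at a one-time cost of $\mu$ packets. Thus we need both $\mu\le B\gamma$ and $1/(8\mu)\le\gamma$. These two conditions are compatible for every $B$ because $e^2<8$.
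\end{Remark}

\begin{Theorem}[No Output Overflow]\label{thm:feasible}
Under Algorithm \ref{alg}, no output queue ever exceeds its capacity.
\end{Theorem}
\begin{IEEEproof}
Lemmas \ref{lem:slack} and \ref{lem:round} give $\sum_{u=s}^tk(u)<n+1$. The sum is an integer, so it is at most $t-s+B$. The queue length $q(t)$ after the transfer phase satisfies $q(t)=(q(t-1)-1)^++k(t)$ with $q(0)=0$. Therefore
\[
q(t)=\max_{1\le s\le t}\Big\{\sum_{u=s}^tk(u)-(t-s)\Big\}\le B.
\]
\end{IEEEproof}

\subsection{Competitive Optimality}

\begin{Theorem}[Achievability]\label{thm:upper}
For every switch and every arrival sequence $\sigma$, the policy $\Pi$ of Algorithm \ref{alg} satisfies
\[
\OPT(\sigma)\le\frac{2e-1}{e-1}\,\Pi(\sigma).
\]
\end{Theorem}
\begin{IEEEproof} See Appendix E. \end{IEEEproof}

\begin{Theorem}[Converse]\label{thm:lower}
For an integer $r\ge4$, consider the switch with $N=r^7$, $S=r^5$, all $B_{ij}=1$ and all $B_j=r^4$. If a deterministic online policy, preemptive or not, is $c$-competitive on this switch, then
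\begin{equation}
c\ge1+\frac{1-3/r}{1-(1-1/r)^r+2/r}.\label{eq:lb}
\end{equation}
\end{Theorem}
\begin{IEEEproof} See Appendix F. \end{IEEEproof}

The right side of (\ref{eq:lb}) tends to $1+e/(e-1)$ as $r\to\infty$. Theorems \ref{thm:upper} and \ref{thm:lower} together therefore solve Problem \ref{prob:main}.

\begin{Theorem}[Optimal Competitive Ratio]\label{thm:main}
We have $c^*=(2e-1)/(e-1)$, and this value is attained by a non-preemptive policy.
\end{Theorem}

\section{Comparison and Discussions}

The natural baseline is the greedy policy. In each cycle, it transfers a maximum matching among the pairs whose VOQ is nonempty and whose output is not full. Its guarantee of $3$ holds however ties are broken \cite{KR,AEW}. The following lemma shows that this guarantee is tight, so the improvement in Theorem \ref{thm:upper} depends on how the policy chooses between outputs.

\begin{Lemma}[Greedy Baseline]\label{lem:greedy}
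For every $c<3$, there are a switch and a way of breaking ties for which the greedy policy is not $c$-competitive.
\end{Lemma}
\begin{IEEEproof} See Appendix G. \end{IEEEproof}

Theorems \ref{thm:feasible} and \ref{thm:upper} use only two properties of the set (\ref{eq:X}): it is closed under decreasing entries, and it is described by a flow network with integer capacities. They therefore remain valid if the links and ports of the first hop have arbitrary time-varying integer capacities, revealed at the start of each frame. This covers sources that reach buffered relays over orthogonal fading links, with each relay forwarding one packet per frame.

Like the earlier bound $3$, the constant $c^*$ is a worst case over all switch parameters. We do not determine the best ratio for each fixed speedup, which can be smaller (it is $2$ for $S=1$ \cite{KR,AR}). The converse also relies on the policy being deterministic. For randomized policies, the optimal ratio lies between the lower bound $e/(e-1)$ of \cite{Bienkowski} and the upper bound of Theorem \ref{thm:upper}.

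\section{Summary}

We have shown that the optimal deterministic competitive ratio for unit-value throughput in CIOQ switches is $(2e-1)/(e-1)$. It is attained by maximizing a sum of per-node value functions in each frame and updating these functions from the clearing prices. A reserve proportional to the price makes the guarantee exact for indivisible packets and buffers of any size. The matching converse holds even for preemptive policies.

\section*{Appendix A: Proof of Lemma \ref{lem:reduce}}

Take an optimal schedule for $\sigma$. Modify it so that it rejects on arrival every packet that it never sends, and so that every output serves in FIFO order without idling. These changes keep the throughput and increase no queue length. Let $\mathbf x^*(t)$ be the transfers of the modified schedule, and let $H$ be a frame by which all of them are completed. Then $\OPT(\sigma)=\sum_{t\le H}|\mathbf x^*(t)|$. Define
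\[
z_{ij}(t)=\min\{x^*_{ij}(t),\,Q_{ij}(t)\}.
\]
Clearly $\mathbf z(t)\in\mathcal X(\mathbf Q(t))$. The departure frames in the modified schedule give the assignment in (b) for $\mathbf x^*$, and hence also for $\mathbf z\le\mathbf x^*$.

To prove (a), fix a pair $(i,j)$ and drop its indices. Let $Q^*$ and $Q$ be the current VOQ lengths of the modified schedule and of the online policy, and let $\Delta=(Q^*-Q)^+$. Initially $\Delta=0$. An arrival cannot increase $\Delta$, because the online policy either admits the packet or has a full VOQ, in which case $\Delta=0$ afterwards.

Now consider a transfer phase. For $a,b,Q\ge0$, we have $(a-Q)^++(b-Q)^+\le(a+b-Q)^+$. Taking $a=Q^*-x^*$ and $b=x^*$, the new value of $\Delta$ is
\[
(Q^*-x^*-Q+x)^+\le(Q^*-x^*-Q)^++x\le\Delta-(x^*-Q)^++x=\Delta-(x^*-z)+x.
\]
Since $\Delta$ stays nonnegative, $\sum_{t\le H}(x^*(t)-z(t))\le\sum_{t\le H}x(t)$. Summing over all pairs gives (a).

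\section*{Appendix B: Proof of Lemma \ref{lem:price}}

We omit the frame index. Let $\overline{\mathcal X}$ be the polytope of real matrices that satisfy the inequalities in (\ref{eq:X}). Consider the linear program
\begin{equation}
\max\ \sum_j\sum_{\ell=1}^{L_j}(e-\theta_{j,\ell})v_{j,\ell}\quad\text{s.t.}\quad \mathbf x\in\overline{\mathcal X},\quad 0\le v_{j,\ell}\le1,\quad \sum_\ell v_{j,\ell}\le x_{\cdot j}\ \ \forall j.\label{eq:lp}
\end{equation}
By decreasing $\mathbf x$, the last constraints can be made tight without changing the objective. The program is then a maximum-profit flow problem. The inputs and outputs are nodes of capacity $S$, arc $(i,j)$ has capacity $Q_{ij}$, and output $j$ has $L_j$ unit arcs to the sink with profits $e-\theta_{j,\ell}$. The capacities are integers, so an integral optimum exists. Since the bids decrease with $\ell$, (\ref{eq:lp}) has the same value as Problem \ref{prob:auction}. Hence the given $\mathbf x$, together with $v_{j,\ell}=\mathbf I[\ell\le k_j]$, is optimal for (\ref{eq:lp}).

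By linear programming duality, there are multipliers $\lambda_j\ge0$ such that this solution maximizes
\[
\sum_{j,\ell}(e-\theta_{j,\ell}-\lambda_j)v_{j,\ell}+\sum_j\lambda_jx_{\cdot j}
\]
subject only to $\mathbf x\in\overline{\mathcal X}$ and $0\le v_{j,\ell}\le1$. Set $\omega_j=\max\{1,e-\lambda_j\}$. Using (\ref{eq:theta}) and the monotonicity of $\zeta_j$, we obtain the following.
\begin{itemize}
\item If $k_j\ge1$, then $\lambda_j\le e-\theta_{j,k_j}$. Thus $\omega_j=e-\lambda_j\ge\theta_{j,k_j}$, and $\zeta_j(\omega_j)\ge k_j-1$.
\item If $k_j<L_j$, then $\lambda_j\ge e-\theta_{j,k_j+1}$. Thus $\omega_j\le\theta_{j,k_j+1}$, and $\zeta_j(\omega_j)\le k_j$.
\item If $k_j=L_j$, then $\zeta_j(\omega_j)\le\zeta_j(e)\le k_j$.
\end{itemize}
This proves (\ref{eq:clear2}). Finally, $e-\omega_j\le\lambda_j$, with equality when $k_j\ge1$. For every $\mathbf z\in\mathcal X(\mathbf Q)$, it follows that
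\[
\sum_j(e-\omega_j)z_{\cdot j}\le\sum_j\lambda_jz_{\cdot j}\le\sum_j\lambda_jk_j=\sum_j(e-\omega_j)k_j,
\]
which is (\ref{eq:clear1}).

\section*{Appendix C: Proof of Lemma \ref{lem:slack}}

Let $\eta=1/\sqrt B$, and define
\[
h(x)=x-1+e^{-x},\qquad\Phi(x)=x-\eta h(x).
\]
The function $\Phi$ is increasing on $[0,1]$, with $\Phi(0)=0$ and $\Phi(1)=1-\gamma$.

By Taylor's formula, $h(x)/x^2=\int_0^1(1-v)e^{-vx}\,dv$, which decreases in $x>0$. Hence $\sqrt h$ is subadditive on $[0,\infty)$. For $0\le\phi\le f$, subadditivity and the Cauchy--Schwarz inequality give
\begin{equation}
h(f)\le\Big(\sqrt{h(f-\phi)}+\sqrt{h(\phi)}\Big)^2\le\Big(1+\frac1\eta\Big)\big(h(f-\phi)+\eta h(\phi)\big).\label{eq:cs}
\end{equation}

Assign the potential $\Phi(\ln y)$ to a slot of level $y$. Fix a frame $u$ and let $f=\ln\omega(u)$. We claim that $C^u(\omega(u))/\omega(u)$ is at most the total increase of potential in this frame. For each slot of $\mathcal W(u)$, let $\phi$ be the logarithm of its old level. Let $D$ be its contribution to $C^u(\omega(u))/\omega(u)$ minus its increase of potential. If $\phi>f$, then $D=0$. Otherwise, by (\ref{eq:cs}),
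\[
D=1-e^{-(f-\phi)}-\Phi(f)+\Phi(\phi)=\eta h(f)-\eta h(\phi)-h(f-\phi)\le\frac{\eta^2}{1+\eta}\,h(f).
\]
Slot $u+B-1$ belongs to no earlier window, so it has $\phi=0$ and $D=-(1-\eta)h(f)$. Since $(B-1)\eta^2=1-\eta^2$, the sum of $D$ over the window is at most
\[
\Big(\frac{(B-1)\eta^2}{1+\eta}-(1-\eta)\Big)h(f)=0.
\]
This proves the claim. At most $n$ slots change their level during frames $s,\dots,t$, and the potential of each grows by at most $\Phi(1)-\Phi(0)=1-\gamma$ in total. The lemma follows.

\section*{Appendix D: Proof of Lemma \ref{lem:round}}

By (\ref{eq:const}), we have $\mu\ln(1+1/\kappa)=1$ and $\kappa<\mu$. We first prove the inequality
\begin{equation}
a(1-x)+\mu\ln x\le\frac1{8\mu}\qquad\text{for all }a\in[\kappa,\kappa+1]\text{ and }x>0,\label{eq:hoeff}
\end{equation}
which is a form of the estimate behind Hoeffding's lemma. The left side is affine in $a$, so it suffices to consider the two endpoints. Its maximum over $x$ is $a-\mu-\mu\ln(a/\mu)$. This takes the same value at $a=\kappa$ and at $a=\kappa+1$, because $\mu\ln(1+1/\kappa)=1$. With $\xi=1/(2\mu)$, we have
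\[
\frac\kappa\mu=\frac{\xi e^{-\xi}}{\sinh\xi}=\xi\coth\xi-\xi.
\]
The common value is therefore
\[
\mu\Big(\xi\coth\xi-1+\ln\frac{\sinh\xi}{\xi}\Big)\le\mu\Big(\frac{\xi^2}3+\frac{\xi^2}6\Big)=\frac1{8\mu}.
\]
Here we used $\xi\cosh\xi\le(1+\xi^2/3)\sinh\xi$ and $\sinh\xi\le\xi e^{\xi^2/6}$, both of which hold term by term in the power series. This proves (\ref{eq:hoeff}).

Next, write $C_u=C^u(\omega(u))$, and define
\[
p_u=\max\Big\{\omega(u),\ \frac{A(u)}{\kappa+1}\Big\},\qquad a_u=\frac{A(u)}{p_u}.
\]
The credit does not increase when $k(u)=0$. By (\ref{eq:reserve}) and induction, $A(u)\le(\kappa+1)e$ for all $u$. Hence $p_u\in[1,e]$, and (\ref{eq:reserve}) also gives $a_u\in[\kappa,\kappa+1]$.

If $k(u)\ge1$, then $p_u=\omega(u)$ by (\ref{eq:reserve}). If $k(u)=0$, then $C_u+A(u)-A(u-1)=0$. In both cases, (\ref{eq:upA}) yields
\[
k(u)=\frac{C_u+A(u)-A(u-1)}{p_u}\le\frac{C_u}{\omega(u)}+\frac{A(u)-A(u-1)}{p_u}.
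\]
It remains to show that $R=\sum_{u=s}^t\big(A(u)-A(u-1)\big)/p_u$ is less than $1+n\gamma$. Summation by parts gives
\[
R=a_t-\frac{A(s-1)}{p_s}+\sum_{u=s}^{t-1}a_u\Big(1-\frac{p_u}{p_{u+1}}\Big).
\]
Using $a_t\le\kappa+1$, $A(s-1)\ge\kappa$, and (\ref{eq:hoeff}) with $x=p_u/p_{u+1}$, we get
\[
R\le1+\kappa\Big(1-\frac1{p_s}\Big)+\mu\ln\frac{p_t}{p_s}+\frac{t-s}{8\mu}.
\]
Note that $\mu=B\gamma$ and $1/(8\mu)=(e^2/8)\gamma<\gamma$. If $t=s$, then $R<1+\kappa<1+\mu=1+n\gamma$. If $t>s$, we use $\kappa(1-1/p_s)\le\mu\ln p_s$ and $\ln p_t\le1$ to obtain
\[
R\le1+\mu+\frac{t-s}{8\mu}<1+(B+t-s)\gamma=1+n\gamma.
\]

\section*{Appendix E: Proof of Theorem \ref{thm:upper}}

By Theorem \ref{thm:feasible}, the policy is feasible, and it eventually sends every packet that it transfers. Take $H$ and $\mathbf z(t)$ from Lemma \ref{lem:reduce}. All sums over $t$ below run from $1$ to $H$.

Fix an output $j$. If a packet counted by $z_{\cdot j}(t)$ is assigned the slot $\tau\in\mathcal W_j(t)$, then $\omega_j(t)\le y_{j,\tau}(H)$ by (\ref{eq:upy}). The assigned slots are distinct, and $C_j^t(\omega_j(t))$ is the total increase of the levels in frame $t$. Hence
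\begin{align*}
\sum_t\big(\omega_j(t)-1\big)z_{\cdot j}(t)&\le\sum_\tau\big(y_{j,\tau}(H)-1\big)=\sum_tC_j^t(\omega_j(t))\\
&=\sum_t\omega_j(t)k_j(t)-A_j(H)+A_j(0)\le\sum_t\omega_j(t)k_j(t),
\end{align*}
where the second line uses (\ref{eq:upA}) and $A_j(H)\ge\kappa_j=A_j(0)$. Sum this inequality over $j$, and add (\ref{eq:clear1}) with $\mathbf z=\mathbf z(t)$ for every $t$. The prices cancel, and we obtain
\[
(e-1)\sum_t|\mathbf z(t)|\le e\sum_t|\mathbf x(t)|.
\]
Lemma \ref{lem:reduce}(a) now gives
\[
\OPT(\sigma)\le\Big(1+\frac e{e-1}\Big)\sum_t|\mathbf x(t)|\le\frac{2e-1}{e-1}\,\Pi(\sigma).
\]

\section*{Appendix F: Proof of Theorem \ref{thm:lower}}

Fix a deterministic policy $\Pi$. Its actions can be simulated, so the arrivals may be defined in terms of its past actions. We shall construct one {\em session} of arrivals, starting from an arbitrary state of $\Pi$, together with an offline schedule that starts and ends empty. Frames are numbered from the start of the session.

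{\em 1) Arrival rule.} Certain pairs $(i,j)$ are {\em activated} during the session and then stay active until it ends. Call a pair {\em served} if a packet of this pair from the current session is in the output queue of $\Pi$ or has been sent by $\Pi$. In each frame of the session, one packet arrives for every active pair that is not served at the start of the frame. There are no other arrivals.

Since $B_{ij}=1$, at most one packet of each pair from this session is, at any time, either stored by $\Pi$ or already sent. Thus, if $P$ pairs are activated, $\Pi$ sends at most $P$ packets of the session in its entire run.

The offline schedule admits every packet that fits. During the session, it transfers a packet of a pair only if that pair has an arrival in the next frame. All its active VOQs are therefore full after every arrival phase. When the session ends, the arrivals pause until this schedule has sent all its stored packets. If it makes $E$ transfers during the session, it sends $P+E$ packets in total.

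{\em 2) Parameters.} Let $K=r^3$, so that $B_j=B=rK$, $S=r^2K$ and $N=r^2S$. Define
\[
T_1=r^2,\qquad T_{m+1}=T_m-\lceil T_m/r\rceil\quad(1\le m\le r).
\]
By induction, $r^2-r(m-1)\le T_m\le r^2(1-1/r)^{m-1}$ for $1\le m\le r+1$. In particular, $T_r\ge r$ and $T_{r+1}\ge0$. Moreover,
\[
r(T_m-T_{m+1})-r\le T_m\le r(T_m-T_{m+1}).
\]
Summing over $m$, the number $F=\sum_{m=1}^rT_m+rT_{r+1}$ satisfies
\begin{equation}
r^3-r^2\le F\le r^3=K.\label{eq:F}
\end{equation}
The session has $F+1$ frames. They form $r$ rounds of lengths $T_1,\dots,T_r$, a final phase of length $rT_{r+1}$, and one last frame in which the offline schedule makes no transfer. We shall choose nested sets of outputs $\mathcal O_1\supseteq\dots\supseteq\mathcal O_{r+1}$ with $|\mathcal O_m|=T_mS$, where $\mathcal O_1$ contains all the outputs. In rounds $1,\dots,m$, the offline schedule transfers nothing to $\mathcal O_{m+1}$.

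{\em 3) Round $m$.} In the first frame of the round, take a set $\mathcal I_m$ of $K$ inputs not yet used in the session, and activate $\mathcal I_m\times\mathcal O_m$. The choices below are made at the end of the round. They do not affect the arrivals within the round.

For each $i\in\mathcal I_m$, order the outputs $j\in\mathcal O_m$ by the first time at which $\Pi$ transfers a session packet of $(i,j)$. Outputs with no such transfer in the round come last, and ties are arbitrary. Cut this order into consecutive classes $\mathcal G_{i,1},\dots,\mathcal G_{i,T_m}$ of size $S$. Input $i$ makes at most $S(g-1)$ transfers in the first $g-1$ frames of the round. Hence, for $j\in\mathcal G_{i,g}$, the pair $(i,j)$ has an arrival in each of the first $g$ frames of the round.

We claim that there is a set $\mathcal R\subseteq\mathcal O_m$ with
\begin{equation}
|\mathcal R\cap\mathcal G_{i,g}|\le\frac Sr\quad\forall i,g,\qquad\text{and}\qquad\frac{T_mS}r-S\le|\mathcal R|\le\frac{T_mS}r.\label{eq:R}
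\end{equation}
To see this, maximize $\sum_jv_j$ over $\mathbf v\in[0,1]^{\mathcal O_m}$ subject to the $KT_m$ constraints $\sum_{j\in\mathcal G_{i,g}}v_j\le S/r$. The optimum is $T_mS/r$, since $v_j\equiv1/r$ is feasible and the classes of one input partition $\mathcal O_m$. An optimal vertex has at most $KT_m\le S$ fractional coordinates. Its coordinates equal to $1$ form the required set.

For each $i\in\mathcal I_m$, each $g>r$ and each $j\in\mathcal R\cap\mathcal G_{i,g}$, the offline schedule transfers one packet of $(i,j)$ in each of the frames $g-r,\dots,g-1$ of the round. These transfers are feasible:
\begin{itemize}
\item Each is followed by an arrival for the same pair in the next frame.
\item In one frame, an input serves at most $r$ classes. By (\ref{eq:R}), it transfers at most $S$ packets.
\item An output of $\mathcal R$ receives at most $K\le S$ packets per frame and at most $rK=B$ packets in the round. It has received none before.
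\end{itemize}
For each input, at most $S$ members of $\mathcal R$ lie in the first $r$ classes. The number of transfers in the round is therefore at least
\begin{equation}
Kr\big(|\mathcal R|-S\big)\ge KS(T_m-2r).\label{eq:round}
\end{equation}
Let $\mathcal O_{m+1}$ be any subset of $\mathcal O_m\setminus\mathcal R$ of size $T_{m+1}S$. It exists by the upper bound on $|\mathcal R|$ in (\ref{eq:R}).

{\em 4) Final phase.} In the first frame of this phase, activate all pairs between $2K$ further unused inputs and $\mathcal O_{r+1}$. In total, the session uses $(r+2)K\le N$ inputs. Each $j\in\mathcal O_{r+1}$ now belongs to $B+2K$ active pairs. At the start of a frame $t+1\le F+1$, output $j$ of $\Pi$ stores at most $B$ packets, and it has sent at most $t\le K$ packets during the session. Hence at least $K$ of these pairs are not served, and they have an arrival in frame $t+1$.

Split $\mathcal O_{r+1}$ into $T_{r+1}$ groups of $S$ outputs, and devote $r$ frames of the phase to each group. In such a frame $t$, the offline schedule transfers $K$ packets to each output of the group, from $K$ distinct pairs that have an arrival in frame $t+1$. Each input transfers at most $S$ packets in the frame. Each output receives $K\le S$ packets per frame and $B$ packets in total. These transfers are thus feasible, and there are $KS\cdot rT_{r+1}$ of them.

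{\em 5) Counting.} By (\ref{eq:F}) and (\ref{eq:round}),
\[
E\ge KS(F-2r^2)\ge KSr^3\Big(1-\frac3r\Big)=:E_0.
\]
The number of activated pairs is
\[
P=KS\Big(\sum_{m=1}^rT_m+2T_{r+1}\Big)\le KSr^3\Big(1-\Big(1-\frac1r\Big)^r+\frac2r\Big).
\]
The construction assumed nothing about the initial state of $\Pi$, so it can be repeated. A sequence $\sigma$ of $M$ sessions has $\OPT(\sigma)\ge M(P+E_0)$ and $\Pi(\sigma)\le MP$. Letting $M\to\infty$ gives $c\ge1+E_0/P$, which implies (\ref{eq:lb}).

\section*{Appendix G: Proof of Lemma \ref{lem:greedy}}

We use the arrival rule and the counting in part 1 of Appendix F. Let $r\ge2$, $K=S=r^3$, $N=(r+1)S$ and all $B_{ij}=1$. The outputs form a set $\mathcal O$ of $r$ groups of $S$ outputs with buffer size $K$, and a set $\mathcal R$ of $S$ outputs with buffer size $rK$. A session has $r+r^2+1$ frames.

In frame $1$, activate all pairs between $K$ inputs and all the outputs. In frame $g\le r$, let the greedy policy transfer the $KS$ packets destined for the $g$-th group of $\mathcal O$. They split into $S$ matchings, each of which covers all $K$ inputs and is therefore maximum. The pairs ending in $\mathcal R$ remain unserved during these $r$ frames. The offline schedule transfers one packet of each such pair per frame, which gives $rKS$ transfers.

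In frame $r+1$, activate all pairs between $3r^2$ further inputs and $\mathcal O$. Each output of $\mathcal O$ then has $K+3r^2$ active pairs. At the start of any frame of the session, at most $K+r+r^2$ of them are served, so at least $r^2$ are not. As in part 4 of Appendix F, the offline schedule devotes $r$ frames to each group and transfers $r^2$ packets per output per frame. This gives another $rKS$ transfers.

Thus $E=2rKS$ and $P=K(r+1)S+3r^2\cdot rS=(r+4)KS$. Repeat the session, each time after both the greedy policy and the offline schedule have emptied their queues. The competitive ratio is then at least $1+2r/(r+4)$, which tends to $3$.

\end{document}
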